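# Autocurriculum One Block at a Time: A Short Proof of the Exponential Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaraman et al. (2026a) proved that a learner with an outcome verifier can reach accuracy $1-\varepsilon$ from $\widetilde O(d)$ teacher demonstrations, where $d$ is the Natarajan dimension of the model class. Their proof uses boosting by majority with rejection sampling, and must account for phases in which the sampler runs out of prompts. Is this machinery necessary? We show that it is enough to choose each training prompt from a fresh block of about $3/\varepsilon$ prompts, with probability proportional to $2^{\text{number of earlier mistakes}}$. The analysis applies the multiplicative-weights inequality to one further block. Apart from the standard guarantee for next-token prediction, it needs only a union bound and $1+t\le e^t$. The same argument gives the companion results for stochastic models and for reinforcement learning.

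## 1 Introduction

Checking a model's final answer is often much cheaper than obtaining a worked solution from a teacher. An *autocurriculum* exploits this gap by using the model's mistakes to decide which solutions to request. In the chain-of-thought (CoT) framework of Joshi et al. (2025), ordinary supervised fine-tuning (SFT) uses $\widetilde O(d/\varepsilon)$ demonstrations. The main theorem of Rajaraman et al. (2026a, Section 3.3) reduces this to $\widetilde O(d)$ for every prompt distribution.

Their algorithm, `AutoTune`, trains $O(\log(1/\varepsilon))$ models on reweighted prompts and takes a vote. The difficulty lies in sampling those prompts. A rejection sampler may accept too few, in which case the phase can produce an arbitrarily bad model. The weights and the analysis must then ensure that such phases do little harm. This suggests a question:

> *Is there a way to select prompts that never fails, and whose analysis bounds the test error directly?*

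### 1.1 Contributions

We give such a selection rule. We keep the outer loop of `AutoTune`, its base learner, its weak error threshold of $1/4$ and its plurality vote, and replace its sampler.

**Section 3: Supervised fine-tuning.** We prove all the guarantees of the main theorem under the same assumptions. These cover accuracy, prompts, verifier queries, demonstrations and optimization calls. The argument takes three short steps (Appendix B.1). Stochastic models require two further observations.

**Section 4: Reinforcement learning.** Changing the base learner gives the bound of $\widetilde O(dC_{\rm seq}+d/\varepsilon)$ rollouts for fine-tuning a reference model with coverage $C_{\rm seq}$.

| | Rajaraman et al. (2026a) | This paper |
|---|---|---|
| Weights | Binomial recursion in the phase and horizon | $2^{\text{mistakes}}$ |
| Sampling | Rejection; phases may abort | One prompt from each block |
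| Estimates beyond the base learner | Hoeffding, Chernoff, and a bound on the largest binomial probability | $1+t\le e^t$ |
| Stochastic models | New weights, accuracy estimates, six more lemmas | Same weights and argument |
| Prompts examined | $O(k^{3/2}m/\varepsilon)$ | $O(km/\varepsilon)$ |

*Table 1. The two proofs. Here $k=O(\log(2/\varepsilon))$ is the number of phases and $m$ is the sample size of the base learner.*

### 1.2 Organization

Section 2 sets up the problem, and Sections 3 and 4 state the results. Appendix A credits earlier ideas. Appendix B proves the theorems, and Appendix C proves the guarantees for the base learners.

The original theorem is phrased in terms of `AutoTune` itself. For completeness, Appendix B.4 also treats its original sampler. Nothing else depends on that appendix.

## 2 Preliminaries

**Basic notation.** We write $\mathbb I$ for an indicator, and $\widetilde O$ hides polylogarithmic factors. Samples and ensembles are counted with multiplicity. We make the usual measurability assumptions of VC theory.

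**Language models.** Fix a finite alphabet $\Sigma$, a length $T$, and a distribution $\rho$ on a set $\mathcal X$ of prompts. A model $\pi$ maps a string to a distribution on the next token. Running it for $T$ steps from a prompt $x$ gives a *trace* $y\sim\pi_{1:T}(\cdot\mid x)$, whose last token $y_T$ is its *answer*. For a deterministic model we write $\pi_{1:T}(x)$ for the trace and $\pi_T(x)$ for the answer.

The Natarajan dimension $d$ of a deterministic class $\Pi$ is the largest number of strings that can each be assigned two distinct tokens so that $\Pi$ realizes all $2^d$ selections. We assume $d\ge1$, since otherwise $\Pi$ contains only one function.

**Accuracy and verification.** A verifier $\mathcal V:\mathcal X\times\Sigma\to\{0,1\}$ reports whether an answer is correct. Let $\mathrm{Acc}_x(f)$ be the probability that a predictor $f$ answers $x$ correctly, and let $\mathrm{Acc}_\mu(f)=\mathbb E_{x\sim\mu}\mathrm{Acc}_x(f)$.

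**Assumption 2.1 (Realizability).** Some $\pi^\star\in\Pi$ has $\mathrm{Acc}_\rho(\pi^\star)=1$.

**Assumption 2.2 (Unique answers).** For each prompt, $\mathcal V$ accepts exactly one token.

**Learning settings.** The learner receives $n$ independent prompts from $\rho$ and may query $\mathcal V$. In SFT it may also request a teacher trace $y\sim\pi^\star_{1:T}(\cdot\mid x)$, which we call a CoT query. In reinforcement learning (RL) it may instead sample a trace from a reference model $\pi_{\rm ref}(\cdot\mid x)$ and observe that trace's probability. The predictor it returns uses none of these oracles.

## 3 SFT: Selecting Demonstrations by Blocks

### 3.1 Prior Work: Learning to Constant Accuracy

Next-token prediction, `NTP`, returns a model in $\Pi$ that minimizes the total token-level loss on the demonstrations. For deterministic classes we use the $0$-$1$ loss. Since $\pi^\star$ has zero loss, `NTP` then reproduces every demonstration.

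The following guarantee is essentially due to Joshi et al. (2025) for $K=1$, and to Rajaraman et al. (2026a) for general $K$. We prove it in Appendix C.1.

**Proposition 3.1 (Consistent models generalize).** *There is an absolute constant $c$ with the following property. Let $\Pi$ be deterministic with Natarajan dimension $d$. Fix an integer $K\ge1$ and, for each prompt $x$, a set $Y(x)$ of at most $K$ traces. For $\delta'\in(0,1)$, draw*

$$m\ge c\big(d\ln(2KT|\Sigma|)+\ln(1/\delta')\big)$$

*independent prompts from any distribution $\mu$. With probability at least $1-\delta'$, every $\pi\in\Pi$ that has $\pi_{1:T}(x)\in Y(x)$ on all these prompts satisfies $\Pr_{x\sim\mu}(\pi_{1:T}(x)\notin Y(x))\le1/4$.*

Taking $Y(x)=\{\pi^\star_{1:T}(x)\}$ shows that `NTP` reaches accuracy $3/4$ under any distribution on which the teacher is almost surely correct.

### 3.2 Main Result: Exponential Saving in Demonstrations

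**Algorithm idea.** The prompts in a block compete for one demonstration, and each mistake by an earlier model doubles a prompt's weight. Every block has a winner, however easy its prompts are.

> **Algorithm 1: `BlockTune`**
>
> **Input:** prompts from $\rho$, a target error $\varepsilon$, and a base learner with sample size $m$.
>
> **Initialize:** $L=\lceil3/\varepsilon\rceil$ and $k=\lceil100\ln L\rceil$.
>
> **For** phase $j=1,\dots,k$:
>
> 1. Take $m$ blocks, each consisting of $L$ unused prompts.
> 2. For each of these prompts $x$, use $\mathcal V$ to count the number $M_{j-1}(x)$ of models among $\widehat\pi^1,\dots,\widehat\pi^{j-1}$ that answer $x$ incorrectly.
> 3. Independently in each block $(x_1,\dots,x_L)$, select one prompt, choosing index $i$ with probability
> $$p_{j,i}=\frac{2^{M_{j-1}(x_i)}}{\sum_{\ell=1}^L2^{M_{j-1}(x_\ell)}}.$$
> 4. Run the base learner on the $m$ selected prompts to obtain $\widehat\pi^j$.
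>
> **Return:** the plurality vote $\widehat f$ of the answers of $\widehat\pi^1,\dots,\widehat\pi^k$.

For SFT, the base learner requests a teacher trace for each selected prompt and runs `NTP`.

**Theorem 3.2 (Autocurriculum for SFT).** *Let $\varepsilon,\delta\in(0,1)$. Let $\Pi$ be deterministic with Natarajan dimension $d$, and suppose Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with `NTP` and $m=\lceil c(d\ln(2T|\Sigma|)+\ln(k/\delta))\rceil$. If*

$$n\ \ge\ k^2mL\ =\ \frac d\varepsilon\cdot\mathrm{polylog}(\varepsilon^{-1},\delta^{-1},T,|\Sigma|),$$

*then it makes at most $n$ verifier queries, $k$ calls to `NTP`, and*

$$km\ =\ d\cdot\mathrm{polylog}(\varepsilon^{-1},\delta^{-1},T,|\Sigma|)$$

*CoT queries. With probability at least $1-\delta$, its output satisfies $\mathrm{Acc}_\rho(\widehat f)\ge1-\varepsilon$.*

*Proof.* See Appendix B.1. ∎

**Comparison with standard boosting proofs.** Boosting by filtering analyzes the population error, but must handle a filter whose acceptance rate becomes small. Boosting on a fixed sample avoids this problem, but needs a separate generalization theorem for the final vote. Here that would call for an argument such as sample compression, because the class of answer maps $\pi_T$ can have dimension growing linearly in $T$ (Joshi et al., 2025). Block selection needs neither step.

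**Proof sketch for Theorem 3.2.** After training, draw one more block and follow the logarithm of its total weight through the $k$ phases. The expected increase in phase $j$ is at most the error of $\widehat\pi^j$ on a block's winner. That is exactly the error the base learner controls. The worst prompt in the block therefore receives few mistakes on average. Since the block is likely to meet any set of mass $\varepsilon$, prompts with many mistakes must be rare.

### 3.3 Extension to Stochastic Models

For stochastic models, step 2 counts mistakes using one independent rollout of each earlier model on each prompt. We run `NTP` with the log-loss and let $\widehat f$ be the uniform mixture of the $k$ answer distributions.

**Theorem 3.3 (Autocurriculum for stochastic models).** *Let $\varepsilon,\delta\in(0,1)$, let $\Pi$ be finite, and suppose Assumption 2.1 holds. Take $m=\lceil4\ln(k|\Pi|/\delta)\rceil$ and $n\ge kmL$. The algorithm makes $km$ CoT queries and $k$ calls to `NTP`. With probability at least $1-\delta$,*

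$$\Pr_{x\sim\rho}\big(\mathrm{Acc}_x(\widehat f)\ge3/5\big)\ge1-\varepsilon.$$

*Proof.* See Appendix B.2. ∎

This is the guarantee of Rajaraman et al. (2026a, Section 3.4).

## 4 RL: Replacing the Teacher by a Reference Model

Let $\Pi$ be deterministic. The reference model has *coverage* $C_{\rm seq}$ if $\pi_{\rm ref}(\pi^\star_{1:T}(x)\mid x)\ge1/C_{\rm seq}$ for every $x$.

We use the base learner of Rajaraman et al. (2026a, Section 4.1). On each prompt it draws $s$ reference traces and keeps those in

$$Y(x)=\{y:\ \mathcal V(x,y_T)=1,\ \ \pi_{\rm ref}(y\mid x)\ge1/C_{\rm seq}\}.\tag{1}$$

It returns a model in $\Pi$ whose trace is among those kept on as many prompts as possible.

**Theorem 4.1 (Autocurriculum for RL).** *Let $\varepsilon,\delta\in(0,1)$. Suppose $\Pi$ is deterministic with Natarajan dimension $d$, Assumptions 2.1 and 2.2 hold, and $\pi_{\rm ref}$ has coverage $C_{\rm seq}$. Run Algorithm 1 with this base learner, $n\ge kmL$, and*

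$$m=\big\lceil c\big(d\ln(2C_{\rm seq}T|\Sigma|)+\ln(2k/\delta)\big)\big\rceil,\qquad s=\lceil C_{\rm seq}\ln(2km/\delta)\rceil.$$

*With probability at least $1-\delta$, $\mathrm{Acc}_\rho(\widehat f)\ge1-\varepsilon$. The numbers of rollouts and of verifier queries are each at most*

$$kms+k^2mL=\widetilde O(dC_{\rm seq}+d/\varepsilon).$$

*Proof.* See Appendix B.3. ∎

## 5 Discussion

The winner of a block need not be distributed like the exponential reweighting of $\rho$, even approximately. The proof never compares the two. It uses a potential whose increments are bounded by errors under the distribution that the algorithm actually samples. This is why the weights need no truncation and no phase needs separate treatment.

**Limitations and open directions.** We inherit the assumptions of realizability and exact verification, and the output is still an ensemble. We have not optimized the constants. It would be interesting to know whether block selection has an equally short analysis with a noisy verifier.

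# Appendices

## A Related Work

**Chain-of-thought learning and curricula.** The three guarantees proved here are due to Rajaraman et al. (2026a), as is the idea of boosting with weights computed by the verifier. Their sequel (2026b) studies compositional curricula for semiautomata. Hanneke et al. (2026), Li (2026) and Altabaa et al. (2026) obtain bounds independent of $T$ for non-adaptive CoT learning. Those results concern the base learner, and their demonstration counts scale with $1/\varepsilon$.

**Boosting and counterexamples.** `AutoTune` follows the filtering algorithm of Freund (1995), who also analyzes boosting on a fixed sample. MadaBoost (Domingo and Watanabe, 2000) and FilterBoost (Bradley and Schapire, 2007) use other bounded weights with rejection sampling. Głuch and Urbanke (2021) use clipped votes to learn from $d\cdot\mathrm{polylog}(1/\varepsilon)$ random counterexamples. Inequality (3) below is the standard multiplicative-weights estimate (Littlestone and Warmuth, 1994), applied to examples as in Freund and Schapire (1996). Doubling the weights of violated constraints is familiar from Clarkson (1995).

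**Selection within a batch.** Drawing a batch and resampling by weight is sampling/importance resampling (Rubin, 1988). Katharopoulos and Fleuret (2018) use it to train neural networks. Our potential is close to the expected mini-batch robust loss of Levy et al. (2020), who bound its bias relative to a population objective. Our contribution is to use the law of a block's winner as the boosting distribution and to read the test error off an independent block. We are not aware of an earlier proof that does so.

## B Proofs for Main Results

Throughout, $e_j(x)\in\{0,1\}$ indicates that $\widehat\pi^j$ answers $x$ incorrectly. Thus $M_j=e_1+\dots+e_j$ and $M_0=0$.

### B.1 Deterministic Models: Proof of Theorem 3.2

The algorithm examines $kmL$ prompts and checks fewer than $k$ answers on each. It therefore makes at most $k^2mL\le n$ verifier queries. Each phase makes $m$ CoT queries and one call to `NTP`. It remains to bound the error.

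**Step 1: Each model is accurate on a block's winner.** Given $\widehat\pi^1,\dots,\widehat\pi^{j-1}$, let $\rho_j$ be the law of the prompt selected from a fresh block in phase $j$. Conditionally on the earlier phases, the $m$ selected prompts are independent draws from $\rho_j$. The teacher is almost surely correct on every prompt of a block, and hence on its winner. Apply Proposition 3.1 with $K=1$ and $\delta'=\delta/k$, and take a union bound over phases. With probability at least $1-\delta$,

$$1-\mathrm{Acc}_{\rho_j}(\widehat\pi^j)\le\tfrac14\qquad\text{for all }j=1,\dots,k.\tag{2}$$

Fix any models satisfying (2).

**Step 2: The worst prompt in a fresh block receives few mistakes.** For the analysis only, draw a new block $(x_1,\dots,x_L)\sim\rho^L$. All expectations below are over this block. Let $Z_j=\sum_i2^{M_j(x_i)}$, so that $Z_0=L$. Let $p_{j,i}=2^{M_{j-1}(x_i)}/Z_{j-1}$, as in the algorithm. A mistake doubles a weight, so

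$$\ln Z_j-\ln Z_{j-1}=\ln\Big(1+\sum_ip_{j,i}\,e_j(x_i)\Big)\le\sum_ip_{j,i}\,e_j(x_i).\tag{3}$$

The right side is the probability, given the block, that $\widehat\pi^j$ errs on its phase-$j$ winner. By the definition of $\rho_j$,

$$\mathbb E\sum_ip_{j,i}\,e_j(x_i)=1-\mathrm{Acc}_{\rho_j}(\widehat\pi^j)\le\tfrac14.\tag{4}$$

Summing over $j$ gives $\mathbb E\ln Z_k\le\ln L+k/4\le0.26k$. Since $Z_k\ge2^{\max_iM_k(x_i)}$,

$$\mathbb E\max_iM_k(x_i)\le\frac{0.26k}{\ln2}<0.38k.\tag{5}$$

**Step 3: Prompts with many mistakes are rare.** Let $B=\{x:M_k(x)\ge0.4k\}$. If $\rho(B)>\varepsilon$, the block meets $B$ with probability at least

$$1-(1-\varepsilon)^L\ge1-e^{-3}>0.95.$$

Then $\mathbb E\max_iM_k(x_i)\ge0.95\cdot0.4k=0.38k$, contradicting (5). Hence $\rho(B)\le\varepsilon$. Outside $B$, more than half of the models give the unique correct answer, so the plurality vote is correct. ∎

### B.2 Stochastic Models: Proof of Theorem 3.3

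Let $\rho_j$ be the law of the winner, averaged also over the rollouts used to select it. Step 1 holds with Lemma C.1 in place of Proposition 3.1. In Step 2, roll out every model once at every position of the new block, independently, and let $e_j(x_i)$ record the errors. Expectations now include these rollouts. Two observations complete the proof.

First, given the prompts, $e_j(x_i)$ has mean $1-\mathrm{Acc}_{x_i}(\widehat\pi^j)$. It is also independent of $p_{j,i}$, which depends only on rollouts of earlier models. So (4) still holds, and (5) follows.

Second, given the prompts, $M_k(x_i)$ has mean $k(1-\mathrm{Acc}_{x_i}(\widehat f))$. Put $B=\{x:\mathrm{Acc}_x(\widehat f)\le3/5\}$. Whenever the block meets $B$, the conditional mean of $\max_iM_k(x_i)$ is at least $0.4k$. Step 3 therefore gives $\rho(B)\le\varepsilon$. ∎

### B.3 Fine-Tuning a Reference Model: Proof of Theorem 4.1

The set $Y(x)$ in (1) has at most $\lfloor C_{\rm seq}\rfloor$ elements, all with correct answers. It contains the teacher's trace for almost every selected prompt. In a given phase, the probability that this trace is missed on some selected prompt is at most

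$$m(1-1/C_{\rm seq})^s\le\delta/(2k).$$

If it is never missed, then $\pi^\star$ produces a kept trace on all $m$ prompts, and so does the returned model. By Proposition 3.1 with $\delta'=\delta/(2k)$, each phase thus has error at most $1/4$ under $\rho_j$, except with total probability $\delta/k$. A union bound gives (2), and Steps 2 and 3 apply unchanged.

Selection uses at most $k^2mL$ rollouts, and the base learner uses $kms$ in total. Each rollout needs at most one verifier query. ∎

### B.4 The Same Guarantee for the Original Sampler

This appendix condenses the argument of Freund (1995) and Rajaraman et al. (2026a). The bound on the largest binomial probability turns out to be unnecessary for the stated guarantee. We work under the assumptions of Theorem 3.2.

`AutoTune` uses $k=\lceil16C\ln(1/\varepsilon)\rceil$ phases, for an absolute constant $C\ge1$. Written in terms of mistakes, its weights are

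$$w_j(x)=g_j(M_{j-1}(x)+1)-g_j(M_{j-1}(x)),\qquad g_j(u)=\Pr\big(u+\mathrm{Bin}(k-j,\tfrac14)\ge k/2\big).$$

Phase $j$ has $b$ fresh prompts. It accepts each with probability $w_j(x)/a_j$, where $a_j\in(0,1]$ is the largest possible weight. It runs `NTP` on the first $m$ accepted prompts, or on all of them if there are fewer. Take $m$ from Proposition 3.1 with $K=1$ and $\delta'=\delta/(2k)$, and suppose

$$b\ge b_0:=\big\lceil(32k/\varepsilon)\big(m+\ln(2k/\delta)\big)\big\rceil.$$

Since $g_{j-1}(u)=\frac34g_j(u)+\frac14g_j(u+1)$, we have the pointwise identity $g_j(M_j)-g_{j-1}(M_{j-1})=w_j\,(e_j-\frac14)$. Summing and averaging gives

$$\Pr_\rho(M_k\ge k/2)=g_0(0)+\sum_{j=1}^k\mathbb E_\rho\big[w_j\,(e_j-\tfrac14)\big].\tag{6}$$

By Markov's and Hoeffding's inequalities, $g_0(0)\le\min\{\frac12,e^{-k/8}\}\le\min\{\frac12,\varepsilon^2\}\le\frac34\varepsilon$.

Condition on the phases before $j$. If $\mathbb E_\rho w_j\le\varepsilon/(4k)$, then the $j$th summand is at most $\varepsilon/(4k)$.

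Otherwise, the number of acceptances among $b$ prompts is binomial with mean $\lambda\ge8(m+\ln(2k/\delta))$. By Chernoff's bound it is at least $\lambda/2\ge m$, except with probability $e^{-\lambda/8}\le\delta/(2k)$. Given this event, the first $m$ accepted prompts are independent with law proportional to $w_j\rho$. Proposition 3.1 then makes the summand nonpositive, except with probability $\delta/(2k)$.

So with probability at least $1-\delta$, (6) is at most $\varepsilon$ and the vote has accuracy at least $1-\varepsilon$. There are at most $km$ CoT queries.

These conclusions hold for every $b\ge b_0$, including $b=\lfloor n/k\rfloor$ when $n\ge kb_0$. Computing a weight directly takes up to $k-1$ verifier queries. To keep their total at most $n$, take $n\ge k^2b_0$ and run on the first $kb_0$ prompts. This requirement is again of the form $n\ge(d/\varepsilon)\cdot\mathrm{polylog}(\varepsilon^{-1},\delta^{-1},T,|\Sigma|)$. ∎

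## C Proofs for Supporting Lemmas

### C.1 Proof of Proposition 3.1

We use two classical results.

- **Multiclass Sauer lemma** (Haussler and Long, 1995). A $\Sigma$-valued class of Natarajan dimension $d\ge1$ has at most $\sum_{i\le d}\binom Ni\binom{|\Sigma|}2^i$ restrictions to any set of at most $N$ inputs. For $N\ge d$, this is at most $(eN|\Sigma|^2/d)^d$.
- **Net theorem** (Blumer et al., 1989). There is an absolute constant $c_0$ such that, for any distribution and any set family of VC dimension $v$, the following holds. With probability at least $1-\delta'$, an i.i.d. sample of size at least $c_0(v+\ln(2/\delta'))$ meets every set in the family of mass greater than $1/4$.

Let $E_\pi=\{x:\pi_{1:T}(x)\notin Y(x)\}$. By the net theorem, it suffices to show that $\{E_\pi:\pi\in\Pi\}$ has VC dimension $O(d\ln(2KT|\Sigma|))$.

We have $\pi_{1:T}(x)=y$ exactly when $\pi(x,y_{1:t-1})=y_t$ for all $t\le T$. Whether $x\in E_\pi$ is therefore determined by the values of $\pi$ on at most $KT$ strings, and these strings do not depend on $\pi$. If $v\ge d$ prompts are shattered, the Sauer lemma gives

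$$2^v\le(evKT|\Sigma|^2/d)^d.$$

With $u=v/d$ and $A=eKT|\Sigma|^2$, this reads $2^u\le uA$. Since $u\le2\cdot2^{u/2}$, we obtain $2^{u/2}\le2A$, that is, $v\le2d\log_2(2A)$. ∎

### C.2 The Base Learner for Stochastic Models

**Lemma C.1.** *Let $\Pi$ be finite, and let $\pi^\star\in\Pi$ satisfy $\mathrm{Acc}_\mu(\pi^\star)=1$. Given $m\ge4\ln(|\Pi|/\delta')$ independent prompts from $\mu$ with independent teacher traces, log-loss `NTP` has accuracy at least $3/4$ under $\mu$ with probability at least $1-\delta'$.*

*Proof.* We use the standard likelihood-ratio argument. For the demonstrations $(x_i,y^i)$, put

$$R_\pi=\prod_{i=1}^m\frac{\pi_{1:T}(y^i\mid x_i)}{\pi^\star_{1:T}(y^i\mid x_i)}.$$

`NTP` maximizes the likelihood, so its output has $R_\pi\ge1$. Given $x_i$, the mean of the $i$th factor is the mass that $\pi$ assigns to the teacher's support. For almost every $x_i$, all traces in that support have correct answers. Hence $\mathbb ER_\pi\le\mathrm{Acc}_\mu(\pi)^m$.

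By Markov's inequality and a union bound, the probability that some $\pi$ of accuracy below $3/4$ has $R_\pi\ge1$ is at most $|\Pi|(3/4)^m\le|\Pi|e^{-m/4}\le\delta'$. ∎
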